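# Sharp bounds for the transient growth of the general alternating-direction implicit iteration for Lyapunov equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what relaxation contributes to the general alternating-direction implicit (GADI) iteration for $A^*X+XA=F$, the inner solver of the Newton-GADI method for Riccati equations. The matrix $A$ is positive stable, and the shift $\alpha>0$ and the relaxation parameter $\omega\in[0,2)$ are constant. Relaxation always worsens the asymptotic rate of ADI. We show that it reduces the worst transient growth. We divide the largest amplification of the error in the spectral norm by $\sup_{t\ge0}\|e^{-tA}\|^2$, and determine the worst value of this ratio over $n\times n$ matrices with $\|A\|\le\gamma\alpha$. The answer is sharp up to absolute constants for all $n$, $\gamma$ and $\omega$. For $\alpha=\|A\|$, it has order $n$ for ADI and order $\sqrt n$ for GADI with $\omega=1$. No choice of $\gamma$ and $\omega$ gives a smaller order.

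## 1 Introduction

We consider the Lyapunov equation
$$A^*X+XA=F,\tag{1}$$
where $A\in\mathbb C^{n\times n}$ is *positive stable*, that is, its eigenvalues have positive real parts. Newton's method for the Riccati equation $A_0^*X+XA_0-XKX+Q=0$ solves one such equation in each step, with $A=KX_k-A_0$ and $F=X_kKX_k+Q$ [1]. A standard solver is the ADI iteration [2]. Li, Jiang and Zhang [3] replace it by the GADI iteration of [4], which has a shift $\alpha$ and a relaxation parameter $\omega$. They recommend $\alpha=\|A\|$ and $\omega=1$.

The comparisons of GADI with ADI in [3, 5] concern spectral radii, and on this measure relaxation never helps (Proposition 2.1). However, $A$ need not be normal, and the error can grow considerably before it decays. The residual, which decides when an inexact Newton step ends, can grow by the same factor. The norm estimate behind the parameter choice in [3] excludes such growth, but it can hold only if $A+A^*$ is positive definite. We therefore ask:

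*How large can the transient growth of GADI be, and does relaxation reduce it?*

Some growth belongs to the equation itself. The flow $\dot X=F-A^*X-XA$, which GADI discretizes, amplifies errors by up to $M^2$, where
$$M=M(A)=\sup_{t\ge0}\|e^{-tA}\|.$$
We measure the growth of the iteration in units of $M^2$. The classical tool for such a comparison is the Kreiss matrix theorem.

**Theorem 1.1** [6]. *Let $C\in\mathbb C^{n\times n}$ have spectral radius less than one, and suppose that $(1-|z|)\|(I-zC)^{-1}\|\le\kappa$ for $|z|<1$. Then $\|C^N\|\le en\kappa$ for all $N\ge0$.*

Applied to the Cayley transform $C=(\alpha I-A)(\alpha I+A)^{-1}$, it bounds the growth by $O(n^2M^2)$. The recent sharp similarity bound of Li and Zhou [7] gives the same order. Neither bound depends on $\alpha$ or $\omega$.

There are also dimension-free results on Hilbert space. The Cayley transform of a bounded generator of a bounded semigroup is power bounded, and for unbounded generators its powers grow at most logarithmically [8, 9]; see also [10]. Lorist, Meyries and Veraar [11] showed that they can be unbounded. These results do not treat relaxation.

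We determine the worst growth for all dimensions and parameters (Theorem 2.2). In units of $M^2$, its order includes the following cases.

| | ADI ($\omega=0$) | GADI ($\omega=1$) |
|---|---|---|
| $\alpha\ge\lVert A\rVert$ | $n$ | $\sqrt n$ |
| unrestricted $\alpha$ | $n^2$ | $n^2$ |

Thus the two recommendations of [3] together reduce $n^2$ to $\sqrt n$, and neither does so alone. To our knowledge, the sharp law is new even for ADI.

Section 2 states the main theorem, proves the upper bound and discusses the parameters. Section 3 constructs matrices that attain the bound. Section 4 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm and $\rho(\cdot)$ is the spectral radius. We write $s+A$ for $sI+A$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $c_1,c_2,\dots$ are positive absolute constants. We put
$$c(\lambda)=\frac{1-\lambda}{1+\lambda},\qquad \phi(x)=2\arctan x .$$
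Then $c(ix)=e^{-i\phi(x)}$, $\phi'(x)=2/(1+x^2)$ and $\phi''(x)=-x\phi'(x)^2$.

## 2 Transient growth of the GADI iteration

### 2.1 Iteration scheme

For $\alpha>0$ and $0\le\omega<2$, the GADI scheme for (1) is
$$\begin{cases}(\alpha+A^*)X_{\ell+1/2}=X_\ell(\alpha-A)+F,\\ X_{\ell+1}(\alpha+A)=X_\ell\big(A-(1-\omega)\alpha\big)+(2-\omega)\alpha X_{\ell+1/2}.\end{cases}$$
Put $\theta=1-\omega/2$ and $C=c(A/\alpha)$. Since $2\alpha(\alpha+A)^{-1}=I+C$, the error $E_\ell=X_\ell-X$ satisfies
$$E_{\ell+1}=\mathcal T(E_\ell),\qquad \mathcal T(E)=(1-\theta)E+\theta\,C^*EC .$$
The residual satisfies the same recursion, because $\mathcal T$ commutes with $E\mapsto A^*E+EA$. Let $\|\mathcal T^\ell\|$ be the norm induced by the spectral norm. We define
$$H(A,\alpha,\omega)=\sup_{\ell\ge0}\|\mathcal T^\ell\|,\qquad p_N=\binom\ell N\theta^N(1-\theta)^{\ell-N}.$$
The binomial weights $p_N$ have mean $L=\ell\theta$ and variance $\sigma^2=\omega L/2$.

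**Proposition 2.1.** *We have $\rho(\mathcal T)=1-\theta+\theta\rho(C)^2$, which is strictly increasing in $\omega$. Moreover,*
$$\|\mathcal T^\ell\|=\max_{\|v\|=1}\sum_{N=0}^\ell p_N\|C^Nv\|^2,\tag{2}$$
*and $S_\omega(v)^2:=\sup_\ell\sum_Np_N\|C^Nv\|^2$ is nonincreasing in $\omega$ for every $v$.*

*Proof.* The eigenvalues of $\mathcal T$ are $1-\theta+\theta\bar\mu\mu'$, where $\mu,\mu'$ are eigenvalues of $C$. Their modulus is largest when $\mu=\mu'$ and $|\mu|=\rho(C)<1$.

Next, $\mathcal T^\ell(E)=\sum_Np_NC^{*N}EC^N$. The Cauchy–Schwarz inequality gives "$\le$" in (2), and $E=I$ gives equality.

Finally, for $\omega'>\omega$, the map $\mathcal T_{\omega'}$ is a convex combination of $\mathcal T_\omega$ and the identity. Hence $v^*\mathcal T_{\omega'}^\ell(I)v$ is an average of the numbers $v^*\mathcal T_\omega^j(I)v$. ∎

In particular, the case of [3, Section 2.3] in which GADI has a smaller spectral radius than ADI does not occur for (1).

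For $\gamma>0$, let
$$\Gamma_n(\gamma,\omega)=\sup\Big\{\frac{H(A,\alpha,\omega)}{M(A)^2}:\ A\in\mathbb C^{n\times n}\text{ positive stable},\ \|A\|\le\gamma\alpha\Big\}.$$
Put $\eta=1+\gamma/\omega$, with $\eta=\infty$ if $\omega=0$.

**Theorem 2.2.** *For all $n\ge1$, $\gamma>0$ and $0\le\omega<2$,*
$$\Gamma_n(\gamma,\omega)\asymp n\,\min\Big\{n,\ \log(2+\gamma),\ \log\big(1+\sqrt{\eta/n}\,\big)\Big\}.\tag{3}$$

Replacing $A$ by $A/\alpha$ leaves $M$ unchanged, so all proofs take $\alpha=1$. Appending the diagonal entry $\gamma$ to $A$ preserves $M$ and does not decrease $H$. Hence $\Gamma_n$ is nondecreasing in $n$, and (3) also holds under the constraint $\|A\|=\gamma\alpha$.

### 2.2 Growth analysis

We use the norm $|v|_A=\sup_{t\ge0}\|e^{-tA}v\|$. It satisfies $\|v\|\le|v|_A\le M\|v\|$, and $e^{-tA}$ is a contraction for it. Put
$$R_s=s(s+A)^{-1}=\int_0^\infty se^{-st}e^{-tA}\,dt,\qquad s>0.$$
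In the induced matrix norm,
$$|R_s|_A\le1,\qquad |(1+A)R_s|_A\le1+2s,\qquad |(1+A)(u+A)^{-1}|_A\le2\quad(u\ge1).\tag{4}$$
These follow from $AR_s=s(I-R_s)$ and $(1+A)(u+A)^{-1}=I-(1-1/u)R_u$.

We bound $S_\omega$ through two other norms:
$$V(v)^2=\sup_{T\ge1}\frac1T\sum_{N=0}^{T-1}\|C^Nv\|^2,\qquad U(v)=\sup_{\ell\ge0,\ |z|=1}\|(1-\theta+\theta zC)^\ell v\|.$$
The first lemma localizes in frequency the Plancherel estimates used in [8, 9].

**Lemma 2.3.** *For every vector $w$,*
$$V(R_sw)^2\lesssim\log(2+s)\,|w|_A^2\qquad(s>0),$$
$$V\big((R_{s'}-R_s)w\big)^2\lesssim\log(2s'/s)\,|w|_A^2\qquad(1\le s\le s').$$

*Proof.* Put $W_u=u(1+A)(u+A)^{-2}$. We first show that
$$V(v)^2\lesssim|v|_A^2+\sum_{u=1,2,4,\dots}|W_uv|_A^2.\tag{5}$$

Fix $T$ and let $r^2=(2T-1)/(2T+1)$, so that $r^{2T}\ge1/3$. With $\mu=c(z)$,
$$(I-zC)^{-1}=\tfrac12(1+\mu)(1+A)(\mu+A)^{-1}.\tag{6}$$
The circle $|z|=r$ is mapped to the circle $\mathcal C$ given by $4T\operatorname{Re}\mu=1+|\mu|^2$, and $|dz|=2|d\mu|/|1+\mu|^2$. By Parseval's identity,
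$$\sum_{N<T}\|C^Nv\|^2\lesssim\int_{\mathcal C}\|(1+A)(\mu+A)^{-1}v\|^2\,|d\mu|.$$
Let $\mathcal C_1$ be the part of $\mathcal C$ where $|\mu|<2$. For $u=2,4,\dots$, let $\mathcal C_u$ be the part where $u\le|\mu|<2u$. Only $u\le4T$ occurs. On $\mathcal C_u$ we have $\xi\le\operatorname{Re}\mu\le5\xi$, where $\xi=u^2/(4T)$.

For any vector $y$ and any $s>0$, Plancherel's theorem gives
$$\int_{\mathbb R}\|(s+ix+A)^{-1}y\|^2dx\le\pi|y|_A^2/s.$$
Apply the submean inequality on discs of radius $\xi/2$ centred on $\mathcal C_u$. The part of a circle inside a disc is no longer than the perimeter of that disc. Therefore
$$\int_{\mathcal C_u}\|(\mu+A)^{-1}y\|^2|d\mu|\lesssim\frac1\xi\int_{\xi/2}^{6\xi}\frac{|y|_A^2}{s}\,ds\lesssim\frac{T}{u^2}|y|_A^2 .$$
Now use
$$(\mu+A)^{-1}=(u+A)^{-1}+(u-\mu)(u+A)^{-2}+(u-\mu)^2(\mu+A)^{-1}(u+A)^{-2}.$$
By (4) and $|u-\mu|\le3u$, on $\mathcal C_u$ we have
$$\|(1+A)(\mu+A)^{-1}v\|\le8|v|_A+9u\|(\mu+A)^{-1}W_uv\|.$$
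So $\mathcal C_u$ contributes $O(u|v|_A^2+T|W_uv|_A^2)$. Summing over $u\le4T$ proves (5).

By (4), $|W_uR_s|_A\le\min\{2,(1+2s)/u\}$. We also have $|W_uA|_A\le4u$ and $R_{s'}-R_s=\frac{s'-s}{ss'}AR_sR_{s'}$. For $1\le s\le s'$, this gives
$$|W_u(R_{s'}-R_s)|_A\le\min\{4,\ 6s'/u,\ 4u/s\}.$$
Inserting these bounds in (5) proves the lemma. ∎

The dimension enters through the rank of a Hankel matrix. The first inequality below is a form of the reproducing-filter estimate in [12, Proposition 2.2]. The second is where relaxation gains a square root.

**Lemma 2.4.** *We have $S_0(v)^2\le2nV(v)^2$. For $0<\omega\le1$,*
$$S_\omega(v)^2\lesssim V(v)^2+\sqrt n\,V(v)U(v).$$

*Proof.* Fix $\ell\ge1$. Put $y_N=C^Nv$, and $p_N=0$ for $N>\ell$. Consider the block matrices
$$\mathsf H=[y_{j+k}]_{j,k=0}^\ell,\qquad \mathsf G=[p_{j+k}y_{j+k}]_{j,k=0}^\ell .$$
Since $y_{j+k}=C^jy_k$, the rank of $\mathsf H$ is at most $n$. Also $\|\mathsf H\|_F^2\le2(\ell+1)^2V(v)^2$.

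With its columns reversed, $\mathsf G$ is a section of a block Toeplitz operator. Hence
$$\|\mathsf G\|\le\beta:=\max_{|z|=1}\Big\|\sum_Np_Nz^Ny_N\Big\|\le U(v).$$
It follows that
$$\sum_N(N+1)p_N\|y_N\|^2=\operatorname{tr}(\mathsf G^*\mathsf H)\le\sqrt n\,\|\mathsf H\|_F\|\mathsf G\|\le\sqrt{2n}\,(\ell+1)V(v)\beta .$$

If $\omega=0$, then $p_\ell=1$ and $\beta=\|y_\ell\|$, which gives the first claim.

If $0<\omega\le1$, the terms with $N\ge\ell/4$ contribute at most $4\sqrt{2n}\,V(v)U(v)$ to $\sum_Np_N\|y_N\|^2$. For $N<\ell/4$, Chebyshev's inequality gives $p_N\le4/\ell$. These terms contribute at most $4V(v)^2$. ∎

To estimate $U$, we use the Fourier multiplier method of Brenner and Thomée [13]. The point is that the bound is uniform in $z$ and $\ell$.

**Lemma 2.5.** *For $0<\omega\le1$ and $s>0$, we have $U(R_sw)\lesssim\sqrt{1+s/\omega}\;|w|_A$.*

*Proof.* Fix $\ell\ge1$ and $|z|=1$. The rational function
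$$\Phi(\lambda)=(1-\theta+\theta zc(\lambda))^\ell\frac{s}{s+\lambda}$$
is the Laplace transform of some $\varphi\in L^1(0,\infty)$. Thus $\|\Phi(A)w\|\le\|\varphi\|_1|w|_A$.

Write $\|f\|_W$ for the $L^1$ norm of the inverse Fourier transform of $f$. We must bound $\|\Phi(i\,\cdot)\|_W$. Carlson's inequality states that, for every real $\tau$,
$$\|f\|_W^2\lesssim\|f\|_{L^2}\,\|(e^{i\tau x}f)'\|_{L^2}.\tag{7}$$

Put $u_j=2^j\min\{1,s\}$ for $j\ge0$. Take a smooth partition of unity $\chi_j$ with $|\chi_j'|\lesssim1/u_j$. Let $\chi_0$ be supported in $|x|\le2u_0$, and $\chi_j$ in $u_j/2\le|x|\le2u_j$ for $j\ge1$. Fix $j$ and put
$$u=u_j,\qquad a=\min\{1,s/u\},\qquad \kappa=(1+u^2)^{-1},\qquad \psi(x)=\chi_j(x)\frac{s}{s+ix}.$$
Then $|\psi|\lesssim a$ and $|\psi'|\lesssim a/u$. On the support of $\psi$ we have $1+x^2\asymp1/\kappa$.

Let $\zeta(x)=zc(ix)$, $h=1-\theta+\theta\zeta$ and $\delta=|\zeta-1|$. From $|h|^2=1-\theta(1-\theta)\delta^2$ we get
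$$|h|^\ell\le|h|^{\ell-1}\lesssim e^{-\sigma^2\delta^2/2}.$$
Since $\zeta-h=(1-\theta)(\zeta-1)$,
$$(h^\ell)'=-iL\phi'h^\ell-i\sigma^2\phi'(\zeta-1)h^{\ell-1}.$$

Let $x_0$ minimize $\delta$ on the support of $\psi$. On that support,
$$2\delta(x)\ge|c(ix)-c(ix_0)|\asymp\kappa|x-x_0|,\qquad |\phi'(x)-\phi'(x_0)|\lesssim\kappa^2u|x-x_0| .$$
Take $\tau=L\phi'(x_0)$ and $\beta=\sigma\kappa$. Using $L\kappa^2=2\beta^2/\omega$, we obtain
$$|h^\ell|\lesssim e^{-c_1\beta^2(x-x_0)^2},\qquad |(e^{i\tau x}h^\ell)'|\lesssim(1+u/\omega)\,\beta\,e^{-c_1\beta^2(x-x_0)^2}.$$
Consequently,
$$\|\psi h^\ell\|_{L^2}^2\lesssim a^2\min\{u,1/\beta\},\qquad \|(e^{i\tau x}\psi h^\ell)'\|_{L^2}^2\lesssim a^2\big(1/u+(1+u/\omega)^2\beta\big).$$
By (7), $\|\psi h^\ell\|_W\lesssim a\sqrt{1+u/\omega}$. Finally,
$$\sum_{j\ge0}\min\{1,s/u_j\}\sqrt{1+u_j/\omega}\lesssim\sqrt{1+s/\omega}.$$
For $s\le1$ the terms are at most $2^{-j/2}\sqrt{1+s/\omega}$. For $s>1$ we have $u_j\ge\omega$, and the sum splits into two geometric series. ∎

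*Proof of the upper bound in Theorem 2.2.* Let $\|v\|=1$. Write $v=R_\gamma w$ with $w=(I+A/\gamma)v$, so that $|w|_A\le2M$. We bound $S_\omega(v)^2$ by each of the three terms in (3).

*First term.* By (6), $(I-zC)^{-1}=(1+z)^{-1}[I+(1-\mu)(\mu+A)^{-1}]$. Here $\|(\mu+A)^{-1}\|\le M/\operatorname{Re}\mu$ and $\operatorname{Re}\mu=(1-|z|^2)/|1+z|^2$. So Theorem 1.1 applies with $\kappa=1+M$, and $S_\omega(v)^2\lesssim n^2M^2$.

*Second term.* Lemmas 2.3 and 2.4 give
$$S_\omega(v)^2\le S_0(v)^2\lesssim n\log(2+\gamma)M^2.\tag{8}$$

*Third term.* By monotonicity in $\omega$, we may assume $0<\omega\le1$. We claim that
$$S_\omega(R_sw)^2\lesssim\sqrt{n(1+s/\omega)}\;|w|_A^2\qquad(s>0).\tag{9}$$
For $s\le1$, this follows directly from the three lemmas. For $s>1$, put $s_j=2^{-j}s$ and choose $J$ with $1\le s_J<2$. Write
$$R_sw=\sum_{j<J}(R_{s_j}-R_{s_{j+1}})w+R_{s_J}w .$$
The $j$th summand has $V\lesssim|w|_A$ and $U\lesssim\sqrt{s_j/\omega}\,|w|_A$. By Lemma 2.4, it has $S_\omega\lesssim(ns_j/\omega)^{1/4}|w|_A$. Since $S_\omega$ is a norm, summing the geometric series gives (9).

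If $\eta\le2n$, then (9) with $s=\gamma$ is the required bound.

If $\eta>2n$, put $s=n\omega$, so that $1<\gamma/s\le\eta/n$. If $s<1$, then $\gamma\le\eta/n$, and (8) suffices. If $s\ge1$, write $v=R_sw+(R_\gamma-R_s)w$. Apply (9) to the first part. Apply Lemma 2.3 and $S_\omega^2\le2nV^2$ to the second. This gives
$$S_\omega(v)^2\lesssim\big(n+n\log(2\eta/n)\big)M^2\asymp n\log\big(1+\sqrt{\eta/n}\,\big)M^2.\qquad∎$$

### 2.3 Parameter selection

The following statements are read off from (3), whose lower bound is proved in Section 3.

**Corollary 2.6.**

1. *For ADI, $\Gamma_n(\gamma,0)\asymp n\min\{n,\log(2+\gamma)\}$. Equivalently,*
$$\sup_N\|C^N\|\lesssim M\sqrt{n\min\{n,\log(2+\|A\|/\alpha)\}},$$
*and this bound is sharp.*
2. *For $\alpha\ge\|A\|$, we have $\Gamma_n(1,\omega)\asymp\min\{n,\sqrt{n/\omega}\}$.*
3. *Always $\Gamma_n(\gamma,\omega)\gtrsim\sqrt n$. For parameters depending on $n$, we have $\Gamma_n(\gamma_n,\omega_n)=O(\sqrt n)$ if and only if $\gamma_n/\omega_n=O(1)$ as $n\to\infty$.*
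4. *For every $\omega$, $\sup_\gamma\Gamma_n(\gamma,\omega)\asymp n^2$.*

**Remark 2.7.** By part 3, the minimal order $\sqrt n$ requires $\omega\alpha\gtrsim\|A\|$. Increasing $\omega$, or increasing $\alpha$ beyond $\|A\|$, only worsens the asymptotic rate. Hence $\alpha=\|A\|$, $\omega=1$ is, up to a constant factor in $1-\rho(\mathcal T)$, the fastest choice with the minimal worst-case growth.

For this choice we also obtain a convergence estimate without assuming $A+A^*>0$.

**Theorem 2.8.** *Let $\|e^{-tA}\|\le\bar Me^{-at}$ for $t\ge0$, where $a>0$. For $\alpha=\|A\|$ and $\omega=1$,*
$$\|\mathcal T^\ell\|\lesssim\sqrt n\,\bar M^2\exp(-c_2\,a\ell/\|A\|).$$

*Proof.* Scale so that $\|A\|=1$. Then $a\le1$. On the rectangle $0\le\operatorname{Re}\zeta\le3$, $|\operatorname{Im}\zeta|\le\pi/2$, put $A_\zeta=A-a+\zeta$. We have $\|A_\zeta\|\le6$. For a unit vector $v$, the function
$$g(\zeta)=\log\sum_Np_N\|c(A_\zeta)^Nv\|^2$$
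is continuous and subharmonic.

For $\operatorname{Re}\zeta>0$, the matrix $A_\zeta$ is positive stable with $M(A_\zeta)\le\bar M$. By the upper bound in (3) and continuity, $g\le g_0:=\log(c_3\sqrt n\bar M^2)$ on the rectangle, where $c_3\ge1$.

On the side $\operatorname{Re}\zeta=3$ we have $A_\zeta+A_\zeta^*\ge2I$. Hence $\|c(A_\zeta)\|^2\le45/49$ and $g\le-2\ell/49$ there. The maximum principle gives
$$g(\zeta)\le g_0-\frac{2\ell}{49}\,\frac{\sinh(\operatorname{Re}\zeta)\cos(\operatorname{Im}\zeta)}{\sinh3}.$$
Take $\zeta=a$ and use (2). ∎

## 3 Extremal examples

We construct exponential sums that stay bounded in continuous time but whose terms align under the Cayley transform. The first lemma turns such a sum into a matrix of controlled norm. It uses Gramians in the manner of Rota [14].

**Lemma 3.1.** *Let $D$ be diagonal and positive stable, with $\|D\|\le\gamma/4$. Let a matrix $P\ne0$, a vector $q$ and a number $\Lambda\ge1$ satisfy*

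- *(a) $\|P\|\|q\|\le\Lambda$;*
- *(b) $f(t)=Pe^{-tD}q$ has $\|f(t)\|\le1$ for $t\ge0$;*
- *(c) $\|PD^kq\|\le(\gamma/4)^k/\Lambda$ for $k\ge0$.*

*Put $y_N=Pc(D)^Nq$. Then there is a matrix $A$ similar to $D$ such that, with $\alpha=1$,*
$$\|A\|\le\gamma,\qquad M(A)\lesssim\Lambda,\qquad \|\mathcal T^\ell\|\ge\frac{\Lambda^2}3\sum_Np_N\|y_N\|^2 .$$

*Proof.* By (c), $\|f(\zeta)\|\le e^{\gamma|\zeta|/4}$ for all complex $\zeta$. Apply the Phragmén–Lindelöf principle to $f(\zeta)e^{\pm i\gamma\zeta/4}$ in the two right quadrants, using (b). It gives $\|f(\zeta)\|\le e^{\gamma|\operatorname{Im}\zeta|/4}$ for $\operatorname{Re}\zeta\ge0$. Hence $\|f(\zeta)\|\le e^{\gamma|\zeta-t|/4}$ for all $\zeta$ and all $t\ge0$. Cauchy's estimate with radius $4k/\gamma$ yields
$$\|f^{(k)}(t)\|\le(e\gamma/4)^k\qquad(t\ge0).\tag{10}$$

Put $Z=D/\gamma$, $P_1=\Lambda P/\|P\|$ and $q_1=\|P\|q$. Define
$$G_1=\sum_{k\ge0}Z^kq_1q_1^*Z^{*k},\qquad G_2=\sum_{k\ge0}Z^{*k}P_1^*P_1Z^k,$$
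$$G=(I+G_1)^{-1}+G_2,\qquad A=G^{1/2}DG^{-1/2}.$$
Both $G_1$ and $G_2$ have norm at most $2\Lambda^2$.

From $Z(I+G_1)Z^*\le I+G_1$ we get $Z^*(I+G_1)^{-1}Z\le(I+G_1)^{-1}$. Also $Z^*G_2Z\le G_2$. Thus $Z^*GZ\le G$, which means $\|A\|\le\gamma$.

Next, $G\le I+G_2$ and $G^{-1}\le I+G_1$. Factor $G_1$ and $G_2$ by their defining series and estimate the four resulting blocks separately:
$$\begin{aligned}\|e^{-tA}\|^2&\le\|(I+G_2)^{1/2}e^{-tD}(I+G_1)^{1/2}\|^2\\&\le1+\|G_1\|+\|G_2\|+\Lambda^2\sum_{j,k\ge0}\gamma^{-2(j+k)}\|f^{(j+k)}(t)\|^2 .\end{aligned}$$
By (10), this is $O(\Lambda^2)$.

Finally, let $v=G^{1/2}q_1$. Since $G_1\ge q_1q_1^*$, condition (c) gives $\|v\|^2\le1+\sum_k16^{-k}\le3$. Since $G\ge P_1^*P_1$, we have $\|C^Nv\|\ge\Lambda\|y_N\|$. Now use (2). ∎

It suffices to verify (b) up to an absolute constant, because $q$ may be divided by that constant.

Both examples consist of *modes*. A mode has a real frequency $x$, a damping $\varepsilon>0$ and an amplitude $a>0$. It contributes the entries $ix+\varepsilon$ and $ix+2\varepsilon$ to $D$, and the entries $ae^{iL\phi(x)}$ and $-ae^{iL\phi(x)}$ to $q$. Its two columns of $P$ equal the same coordinate vector. Its contribution to that coordinate of $f(t)$ is
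$$ae^{i(L\phi(x)-tx)}(e^{-\varepsilon t}-e^{-2\varepsilon t}).$$
Since $(\log c)'(\lambda)=-2/(1-\lambda^2)$, its contribution to $y_N$ is
$$ae^{i(L-N)\phi(x)}\big(e^{-1}-e^{-2}+o(1)\big)\quad\text{as}\quad N\varepsilon\phi'(x)\to1,\ \ \frac{\varepsilon}{1+|x|}\to0.\tag{11}$$

We use two further facts. By Chebyshev's inequality, the indices with $|N-L|\le2\sigma$ carry weight at least $3/4$. By van der Corput's second derivative test [15, Theorem 5.9], a real $C^2$ function $g$ satisfies
$$\Big|\sum_{k=0}^{r-1}e^{ig(k)}\Big|\lesssim\sqrt r\qquad\text{if }|g''|\asymp1/r\text{ on }[0,r-1].\tag{12}$$

**Example 3.2 (narrow frequency bands).** *Let $n\ge2$, $1\le\Delta\le\min\{n,\sqrt{n\eta}\}$ and $\Lambda\ge2\sqrt\Delta$. There is a positive stable $A\in\mathbb C^{n\times n}$ with*
$$\|A\|\le\gamma,\qquad M(A)\lesssim\Lambda,\qquad H(A,1,\omega)\gtrsim\Lambda^2\Delta .$$

*Proof.* If $\Delta<4$, take $r=B=1$. Otherwise take $r=\lfloor\min\{\eta,\Delta/4\}\rfloor$ and $B=\lfloor\Delta/(4r)\rfloor$. Put $d=rB$ and $m=rB^2$. Then $r\le\eta$, $d\le\Delta$, $d\asymp\Delta$ and $2m\le n$.

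Set
$$x=\frac\gamma5,\qquad \nu=\frac1{20}\min\Big\{1,\frac{\gamma}{\omega r}\Big\}.$$
If $r\ge2$, then $r\le\eta$ implies $\nu\asymp1$. We let $\ell\to\infty$ with these quantities fixed. Define $\delta>0$ and $\varepsilon$ by
$$L|\phi''(x)|\delta^2=\nu/m,\qquad L\phi'(x)\varepsilon=1 .$$
Take $m$ modes with amplitude $m^{-1/2}$, damping $\varepsilon$ and frequencies
$$x_{b,k}=x+\delta\Big(k+\frac{2\pi bm}{B\nu}\Big),\qquad 0\le b<B,\quad 0\le k<d .$$
Mode $(b,k)$ is assigned to coordinate $b$ of $\mathbb C^B$.

Then $\|P\|\|q\|=2\sqrt d\le\Lambda$ and $\|D\|\to\gamma/5$. Because the entries of $q$ come in opposite pairs, $Pq=0$ and
$$\|PD^kq\|\le m^{1/2}\varepsilon k\|D\|^{k-1}\qquad(k\ge1).$$
As $\varepsilon\to0$, conditions (a) and (c) hold for large $\ell$.

Since $L\delta^3\to0$, Taylor's formula gives
$$L\phi(x_{b,k})-tx_{b,k}=g_t(k)-\frac{2\pi bk}B+(\text{a term independent of }k)+o(1),$$
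uniformly in $t$, where $g_t(k)=(L\phi'(x)-t)\delta k-\nu k^2/(2m)$. By Parseval's identity for the discrete Fourier transform of length $B$,
$$\|f(t)\|^2\le\frac Bm\sum_{j=0}^{B-1}\Big|\sum_{l=0}^{r-1}e^{ig_t(j+lB)}\Big|^2+o(1).$$
The phase has second derivative $-\nu/r$ in $l$. Each inner sum is therefore $O(\sqrt r)$, by (12) if $r\ge2$ and trivially if $r=1$. Hence $\|f(t)\|^2\lesssim B^2r/m=1$, which is (b).

Now let $|N-L|\le2\sigma$. For fixed $b$, the phases $(L-N)\phi(x_{b,k})$ vary by at most $(1+o(1))\,2\sigma\phi'(x)\delta d$. Moreover,
$$\big(2\sigma\phi'(x)\delta d\big)^2=\frac{2\omega\nu r}{x}\le\frac12 .$$
By (11), every coordinate of $y_N$ has modulus $\gtrsim d/\sqrt m$. Thus $\|y_N\|^2\gtrsim Bd^2/m=d$. Apply Lemma 3.1, and append diagonal entries $\gamma$ to reach order $n$. ∎

The second example produces the logarithm. Its frequencies lie on geometrically separated scales, a device also found in [11].

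**Example 3.3 (many frequency scales).** *There is an absolute constant $J_0$ with the following property. If an integer $J$ satisfies*
$$J_0\le J\le n/2,\qquad 16^J\le\gamma,\qquad 16^Jn\omega\le\gamma,$$
*then $\Gamma_n(\gamma,\omega)\gtrsim nJ$.*

*Proof.* Here $o(1)$ refers to $J\to\infty$, uniformly in all other parameters. Put $d=\lfloor n/(2J)\rfloor$, and choose $\ell$ with $2^Jd\gamma\le L\le2^{J+1}d\gamma$. For $1\le j\le J$, let
$$x_j=\frac{\gamma}{5\cdot2^j}\ge1,\qquad \varepsilon_j=\frac1{L\phi'(x_j)},\qquad \delta_j=\big(dL|\phi''(x_j)|\big)^{-1/2}.$$
For $x\ge1$ we have $\phi'(x)\ge x^{-2}$ and $|\phi''(x)|\ge x^{-3}$. Therefore
$$\varepsilon_j\le2^{-J}x_j/d,\qquad d\delta_j\le2^{-J/2}x_j.\tag{13}$$

Take $Jd$ modes with amplitude $d^{-1/2}$, damping $\varepsilon_j$ and frequencies $x_{j,k}=x_j+k\delta_j$, for $0\le k<d$. Let $P$ be a single row of ones. Then (a) holds with $\Lambda=2J\sqrt d$.

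For large $J$ we have $\|D\|\le\gamma/8$. By (13),
$$|PD^kq|\le J\sqrt d\,k\,(\gamma/8)^{k-1}\max_j\varepsilon_j\le J2^{-J}d^{-1/2}(\gamma/4)^k .$$
This gives (c) as soon as $2J^2\le2^J$.

For each $j$, the phase $L\phi(x_{j,k})-tx_{j,k}$ has second derivative $-(1+o(1))/d$ in $k$. Also $\varepsilon_j/\varepsilon_{j+1}\ge5/2$. By (12), for $t>0$,
$$|f(t)|\lesssim\sum_j(e^{-\varepsilon_jt}-e^{-2\varepsilon_jt})\le\sum_j\min\{\varepsilon_jt,(\varepsilon_jt)^{-1}\}\lesssim1 .$$
This is (b).

Let $|N-L|\le2\sigma$. Then (11) applies to every mode, by (13). We have $0<\pi-\phi(x_{j,k})\le2/x_J$, and
$$\Big(\frac{4\sigma}{x_J}\Big)^2\le\frac{400\cdot8^J\omega d}{\gamma}\le400\cdot2^{-J}.$$
So all the phases $(L-N)\phi(x_{j,k})$ equal $(L-N)\pi+o(1)$. Hence $|y_N|^2\gtrsim J^2d\asymp nJ$. Lemma 3.1 gives a matrix of order $2Jd\le n$ with $H/M^2\gtrsim nJ$. ∎

*Proof of the lower bound in Theorem 2.2.* Let $g$ be the minimum in (3). For $n=1$ we have $\Gamma_1=1\ge g$, so let $n\ge2$.

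If $g$ exceeds a sufficiently large absolute constant $c_4$, then
$$J=\Big\lfloor\min\Big\{\frac n2,\ \log_{16}\gamma,\ \log_{16}\frac{\gamma}{n\omega}\Big\}\Big\rfloor$$
satisfies $J\ge J_0$ and $J\gtrsim g$. Example 3.3 then gives $\Gamma_n\gtrsim ng$.

If $g\le c_4$, then $ng\le\min\{c_4n,\sqrt{n\eta}\}$. Example 3.2 with $\Delta=\min\{n,\sqrt{n\eta}\}$ gives $\Gamma_n\gtrsim ng$. ∎

For $\alpha\ge\|A\|$, we can also determine the dependence on the semigroup bound.

**Corollary 3.4.** *Let $n\ge2$, $\bar M\ge1$ and $0\le\omega<2$. Over positive stable matrices of order $n$ with $\|A\|\le\alpha$ and $M(A)\le\bar M$,*
$$\sup H(A,\alpha,\omega)\asymp\bar M^2\min\{\bar M^2,\ n,\ \sqrt{n/\omega}\}.$$

*Proof.* For the upper bound, Corollary 2.6 leaves only $H\lesssim M^4$ to prove. We use the standard duality argument (compare [9]). For unit vectors $u$ and $v$,
$$|u^*C^Nv|\le\frac1{N+1}\sum_{j=0}^N\|C^{*(N-j)}u\|\,\|C^jv\|\lesssim M^2 .$$
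The last step uses the Cauchy–Schwarz inequality and Lemma 2.3, with $s=1$, for $A$ and $A^*$. Now apply (2).

For the lower bound, let $M(A)\le c_5\Lambda$ be the estimate in Example 3.2, and put $\Lambda=\bar M/c_5$. If $\Lambda<2$, the bound $H\ge1$ suffices. Otherwise use Example 3.2 with $\gamma=1$ and $\Delta=\min\{\Lambda^2/4,n,\sqrt{n\eta}\}$. ∎

## 4 Conclusion

We have determined the worst transient growth of stationary GADI for Lyapunov equations, up to absolute constants, in terms of the dimension and both parameters. Relaxation costs a factor $1-\omega/2$ in the spectral gap $1-\rho(\mathcal T)$. In return, for $\alpha=\|A\|$ and $\omega=1$, it lowers the worst growth from order $nM^2$ to order $\sqrt n\,M^2$. This gives a rigorous reason for the parameters proposed in [3].

These are worst-case results in exact arithmetic, and they concern one inner solve with constant parameters. By Corollary 3.4, for $\alpha\ge\|A\|$ the two worst cases differ by more than a constant only when $M^2$ is large compared with $\sqrt n$. We have not treated variable shifts, or the sharp dependence on $M$ when $\alpha\ll\|A\|$.

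## References

[1] D. L. Kleinman, On an iterative technique for Riccati equation computations, *IEEE Trans. Automat. Control* 13 (1968), 114–115.

[2] E. L. Wachspress, Iterative solution of the Lyapunov matrix equation, *Appl. Math. Lett.* 1 (1988), 87–90.

[3] S. Li, K. Jiang, J. Zhang, A general alternating-direction implicit Newton method for solving complex continuous-time algebraic Riccati matrix equation, arXiv:2203.02163.

[4] K. Jiang, X. Su, J. Zhang, A general alternating-direction implicit framework with Gaussian process regression parameter prediction for large sparse linear systems, *SIAM J. Sci. Comput.* 44 (2022).

[5] J. Zhang, W. Xun, Low-rank generalized alternating direction implicit iteration method for solving matrix equations, arXiv:2404.06034.

[6] M. N. Spijker, On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem, *BIT* 31 (1991), 551–555.

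[7] X. Li, B. Zhou, Sharp similarity bounds for transient peaks of matrix powers and exponentials, arXiv:2612.44172.

[8] A. M. Gomilko, The Cayley transform of the generator of a uniformly bounded $C_0$-semigroup of operators, *Ukrainian Math. J.* 56 (2004).

[9] B.-Z. Guo, H. Zwart, On the relation between stability of continuous- and discrete-time evolution equations via the Cayley transform, *Integral Equations Operator Theory* 54 (2006), 349–383.

[10] C. Batty, A. Gomilko, Y. Tomilov, A Besov algebra calculus for generators of operator semigroups and related norm-estimates, arXiv:1810.11799.

[11] E. Lorist, M. Meyries, M. Veraar, A solution to the inverse generator problem and related questions, preprint, 2026. Cited from memory; none of its results is used in the proofs.

[12] D. M. Ostrovskii, Near-optimal and tractable estimation under shift-invariance, arXiv:2411.03383.

[13] P. Brenner, V. Thomée, On rational approximations of semigroups, *SIAM J. Numer. Anal.* 16 (1979), 683–694.

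[14] G.-C. Rota, On models for linear operators, *Comm. Pure Appl. Math.* 13 (1960), 469–472.

[15] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed., Oxford University Press, 1986.
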